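\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Pm}{\mathbb P_m}
\newcommand{\eps}{\varepsilon}
\newcommand{\Qe}{Q^{\mathrm{eff}}}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\Var}{Var}

\title{Perfect Matchings Determine the Exact Limits of Multiple Robustness for a Missing Exposure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an exposure is missing at random, triple robust estimators recover the causal odds ratio if two of three groups of working models are correct. We determine how far this protection can be extended. For a binary outcome, the identifying formula is an equality between two products of four probabilities. Each of the 24 perfect matchings between the factors defines three ratios, and a correct model for any one such triple suffices to estimate the counterfactual risk. The triple robust conditions use only four of the matchings. Under uniform positivity, we construct one estimator that does not need to be told which model is correct. It is uniformly root-$n$ consistent on the union of the models, and at each law in the union it is asymptotically normal and attains the nonparametric efficiency bound. Conversely, modelling any features of the conditional law permits uniformly consistent estimation only if those features fix the ratios of a matching. When the usual logistic models are specified separately by outcome or exposure level, exactly 72 of the 128 patterns of correct specification permit uniform root-$n$ estimation. Triple robustness covers 44.
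\end{abstract}

\section{Introduction}

An observational study in which the exposure is sometimes unrecorded needs two adjustments, one for confounding and one for the selection of the complete cases. Both rely on working models, and the analyst rarely knows which of these are right. In this article, we ask which combinations of correct models are enough to estimate a causal effect when the exposure is missing at random (MAR), and whether one estimator can use all of them.

Four models are common: the missingness (MS), imputation (Imp), propensity score (PS) and outcome regression (OR) models. Williamson et al.\ \cite{williamson} need one of MS and Imp together with one of PS and OR. Zhang et al.\ \cite{zhang} need two of MS, PS and OR. Shi, Zhu and Dubin \cite{shi} unite these conditions. Their triple robust (TR) estimators, one of which is built from weighted estimating equations (WEE), are consistent and asymptotically normal if two of the groups $\{\text{MS or Imp}\}$, $\{\text{PS}\}$, $\{\text{OR}\}$ are correct. Kennedy \cite{kennedy} derives the nonparametric efficient influence function and its second-order remainder. Recent work on two-phase designs \cite{qiu} and a recent guide to missing exposures \cite{wang} use conditions of the same ``one model from each pair'' form. To our knowledge, the rule in \cite{shi} is the broadest that has been stated for these four models.

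Three questions remain. First, the case in which only PS and OR are correct is handled in \cite{shi} by replacing the fitted imputation model with one obtained from Bayes' rule, and the analyst must decide whether to do so. Second, the TR guarantee is pointwise and says nothing about efficiency under misspecification. Third, it is not known whether the list of sufficient combinations is complete, either for these four models or for others that could be chosen.

We answer these questions for a binary outcome. The identifying formula equates two products of four factors, and we call a pairing of the factors a \emph{matching}. The word has its graph-theoretic meaning here; no subjects are matched. Every matching gives a robust estimating function. Our perfect-matching estimator, PM-WEE, selects among any finite collection of them. It keeps the root-$n$ rate uniformly and attains the nonparametric efficiency bound as soon as one model is correct for each exposure level (Theorems \ref{t:general} and \ref{t:main}). Unique factorization of polynomials shows that matchings are the only source of robustness (Theorem \ref{t:nec}). For the usual logistic models, we obtain an exact rule that strictly contains the TR rule (Theorem \ref{t:logistic}).

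Several ingredients have precedents. The link between convexity and double robustness is discussed by Robins and Rotnitzky \cite{rr01} and Ying \cite{ying}, and our lower bounds use the random-mixing device of Robins and Ritov \cite{ritov}. The selection step adapts pairwise affine comparisons for unions of convex sets \cite{cailow,jn} to conditional moment restrictions. It differs from calibration over several candidate models \cite{han} and from selection by pseudo-risk \cite{cui}, which work within one fixed robust structure. The factorization argument is the classical way to find linear spaces on a hypersurface such as Perazzo's cubic $x_1x_2x_3=y_1y_2y_3$. Our contribution is the resulting classification for missing exposures and an estimator that attains it.

Section 2 gives the notation and models. Section 3 studies a single matching, and Section 4 constructs PM-WEE. Section 5 establishes the limits of robustness, and Section 6 is a discussion. All proofs are in the supplementary material that follows the references.

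\section{Notations and Models}

\subsection{Notations and Causal Framework}

Let $X$ be a Euclidean vector of covariates, $A$ a binary exposure, and $Y=Y^A$ a binary outcome with potential outcomes $Y^0,Y^1$. As in \cite{shi}, $R=1$ indicates that $A$ is missing. We observe $n$ independent copies of $(X,Y,R,(1-R)A)$. The targets are $\tau_a=E(Y^a)$ and
\[
\tau=\frac{\tau_1/(1-\tau_1)}{\tau_0/(1-\tau_0)} .
\]
A subject falls in one of six observable cells, according to $Y$ and to whether the exposure is $0$, $1$ or missing. Let $W\in\{0,1\}^6$ indicate the cell, and put $p(x)=E(W\mid X=x)$. We assume:
\begin{enumerate}
\item Ignorability: $(Y^0,Y^1)\perp A\mid X$.
\item Uniform positivity: for a known $\eps\in(0,1/6)$, all $p(x)$ lie in the simplex
$\Delta=\{p\in\mathbb R^6:\sum_c p_c=1,\ \min_c p_c\ge\eps\}$.
\item MAR: $R\perp A\mid(X,Y)$.
\end{enumerate}
Every measurable $\Delta$-valued function $p(\cdot)$ is compatible with these assumptions. No smoothness in $x$ is imposed. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2(P)$ norm, and $Pf$ for an expectation with fitted functions held fixed. Unless stated otherwise, constants $C$ depend only on $\eps$ and on the constant $\eta$ introduced below.

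\subsection{Identification}

For $a,y\in\{0,1\}$, define
\[
q_y=P(Y=y\mid X),\quad s_y=P(Y=y,R=0\mid X),\quad u_{ay}=P(Y=y,R=0,A=a\mid X).
\]
Each is a sum of coordinates of $p$, so we regard it as a linear form on $\mathbb R^6$. Its value at $W$ is an observable indicator. By MAR, $f_{ay}=P(A=a,Y=y\mid X)$ equals $q_yu_{ay}/s_y$. Ignorability then gives
\[
\tau_a=E\{\mu_a(p(X))\},\qquad \mu_a(p)=\frac{f_{a1}}{f_{a0}+f_{a1}}\in(\eps,1-\eps).
\]
Fix an exposure level $a$ and omit it from the notation. Put
\[
(N_0,N_1,N_2,N_3)=(1-\mu,\ q_1,\ u_1,\ s_0),\qquad (D_0,D_1,D_2,D_3)=(\mu,\ q_0,\ u_0,\ s_1).
\]
All eight quantities lie in $[\eps,1]$ on $\Delta$. The value $\mu(p)$ is the unique solution in $\mu$ of
\begin{equation}\label{e:id}
N_0N_1N_2N_3=D_0D_1D_2D_3 .
\end{equation}

\subsection{Models}

A \emph{matching} is a permutation $\sigma$ of $\{0,1,2,3\}$. Its \emph{ratios} are
\[
\rho_\sigma(p)=\big(N_i(p)/D_{\sigma(i)}(p)\big)_{i=1,2,3}.
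\]
For any positive triple $r$, we write $r_0=1/(r_1r_2r_3)$. If $r=\rho_\sigma(p)$, then $r_0=N_0/D_{\sigma(0)}$ by \eqref{e:id}. Fix $\eta\in(0,\eps]$ and let $\mathcal B=[\eta,1/\eta]^3$, which contains every $\rho_\sigma(p)$.

A \emph{matching model} consists of a matching $\sigma$ and a family of $\mathcal B$-valued functions $r(\cdot;\theta)$, indexed by a compact set $\Theta\subset\mathbb R^\nu$. It is \emph{correct} if $\rho_\sigma(p(X))=r(X;\theta^*)$ almost surely for some $\theta^*\in\Theta$. It is \emph{regular} if, for a constant $L$ and all $x,\theta,\theta'$,
\begin{equation}\label{e:reg}
|r(x;\theta)-r(x;\theta')|\le L|\theta-\theta'|,\qquad \|r(\cdot;\theta)-r(\cdot;\theta')\|\ge|\theta-\theta'|/L .
\end{equation}
Regularity involves only the parametrization and the law of $X$.

The usual four models describe seven functions of $X$:
\[
\pi_y=P(R=0\mid X,Y=y),\quad \lambda_y=P(A=1\mid X,Y=y),\quad e=P(A=1\mid X),\quad \mu_0,\ \mu_1 .
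\]
Table \ref{tab:match} relates them to matchings. Rows 1--4 account for all five pairs in the TR rule. Row 7 uses only three regressions of $Y$ on $X$: in everyone, in the complete cases, and in the exposed complete cases. Row 8 models the product $\pi_1e$ directly and needs none of MS, Imp, PS and OR. Different matchings can fix equivalent features, as rows 2 and 4 do when $\lambda_0\ne\lambda_1$.

\begin{table}[ht]
\centering
\caption{Eight of the 24 matchings for $a=1$. For $a=0$, replace $e,\lambda_y,\mu_1$ by $1-e,1-\lambda_y,\mu_0$.}
\label{tab:match}
\begin{tabular}{ccll}
\toprule
Row & $(\sigma(0),\dots,\sigma(3))$ & $\rho_\sigma$ & Determined by\\
\midrule
1 & $(2,3,0,1)$ & $(1/\pi_1,\ \pi_1e,\ \pi_0)$ & MS + PS\\
2 & $(1,0,3,2)$ & $(e/\lambda_1,\ \lambda_1,\ 1/\lambda_0)$ & Imp + PS\\
3 & $(0,3,2,1)$ & $(1/\pi_1,\ \pi_1\mu_1/\{\pi_0(1-\mu_1)\},\ \pi_0)$ & MS + OR\\
4 & $(0,1,3,2)$ & $(q_1/q_0,\ \lambda_1,\ 1/\lambda_0)$ & Imp + OR, or PS + OR\\
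5 & $(1,3,0,2)$ & $(1/\pi_1,\ \pi_1e,\ 1/\lambda_0)$ & $\pi_1,\lambda_0,e$\\
6 & $(2,0,3,1)$ & $(e/\lambda_1,\ \lambda_1,\ \pi_0)$ & $\pi_0,\lambda_1,e$\\
7 & $(0,1,2,3)$ & $(q_1/q_0,\ u_1/u_0,\ s_0/s_1)$ & three regressions of $Y$\\
8 & $(2,1,0,3)$ & $(q_1/q_0,\ \pi_1e,\ s_0/s_1)$ & two of these and $\pi_1e$\\
\bottomrule
\end{tabular}
\end{table}

\section{Estimators from One Matching}

\subsection{Review of the Augmented Estimator}

The augmented estimators in the literature average fitted versions of
\begin{equation}\label{e:eif}
\Qe_1=\mu_1+\frac{Y-\mu_1}{e}\left\{\lambda_Y+\frac{(1-R)(A-\lambda_Y)}{\pi_Y}\right\},
\end{equation}
and of $\Qe_0$, which is obtained by relabelling $A$. By Theorem 1 of \cite{kennedy}, $\Qe_a-\tau_a$ is the efficient influence function of $\tau_a$ in the nonparametric model. We now construct a version of \eqref{e:eif} for each matching, beginning with the estimation of its ratios.

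\subsection{Estimator for Model Parameters}

The ratios can be fitted without any other nuisance model. For $r\in\mathcal B$, $w\in\mathbb R^6$ and $i=1,2,3$, define the residuals
\begin{equation}\label{e:U}
U_i(w;r)=
\begin{cases}
N_i(w)-r_iD_{\sigma(i)}(w), & \sigma(i)\ne0,\\
N_i(w)-r_i\{1-r_0D_{\sigma(0)}(w)\}, & \sigma(i)=0 .
\end{cases}
\end{equation}
In the second case $\sigma(0)\ne0$. Hence $\mu$ never appears, and $U=(U_1,U_2,U_3)^T$ is affine in $w$. Let $\Omega$ be diagonal, with $i$th entry $\eta^7/2$ if $\sigma(i)=0$ and $1$ otherwise. Put $\kappa=\eta^7/4$.

\begin{lemma}\label{l:res}
Let $p\in\Delta$, $r\in\mathcal B$ and $v=\rho_\sigma(p)-r$. Then
\[
v^T\Omega\,U(p;r)\ge\kappa|v|^2,\qquad \kappa|v|\le|U(p;r)|\le C|v| .
\]
\end{lemma}

Let $\Pm$ denote the average over $m$ observations. We take a measurable choice of
\begin{equation}\label{e:fit}
\hat\theta\in\arg\min_{\theta\in\Theta}\max_{\theta'\in\Theta}\Pm G(\theta,\theta'),
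\end{equation}
where
\[
G(\theta,\theta')=\{r(X;\theta')-r(X;\theta)\}^T\Omega\,\{U(W;r(X;\theta))+U(W;r(X;\theta'))\}.
\]
The use of an antisymmetric criterion is borrowed from $\rho$-estimation \cite{baraud}.

\begin{lemma}\label{l:fit}
If the model is regular and correct, then $E\|r(\cdot;\hat\theta)-\rho_\sigma(p(\cdot))\|^2\le C/m$, where $C$ may also depend on $L$ and $\nu$.
\end{lemma}

\subsection{WEE for the Counterfactual Risk}

Take working ratios $r\in\mathcal B$ and any pilot value $\tilde p\in\Delta$. For $i=0,\dots,3$, put $\bar D_i=D_i(\tilde p)$ and $\bar N_i=r_i\bar D_{\sigma(i)}$. The weighted equation $\sum_{i=0}^3(N_i-r_iD_{\sigma(i)})/\bar N_i=0$ is linear in $\mu$, and its solution is
\begin{equation}\label{e:Q}
Q(w;r,\tilde p)=b\left[\frac1{\bar N_0}+\sum_{i=1}^3\left\{\frac{N_i(w)}{\bar N_i}-\frac{D_i(w)}{\bar D_i}\right\}\right],\qquad b=\frac{\bar N_0\bar D_0}{\bar N_0+\bar D_0}.
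\end{equation}
This function is affine in $w$. The ratios and the pilot need not be compatible with a common distribution.

\begin{lemma}\label{l:bias}
For $p\in\Delta$, let $t_i=N_i(p)/\{r_iD_{\sigma(i)}(p)\}$ and $d_i=D_i(p)/\bar D_i$. Then
\[
Q(p;r,\tilde p)-\mu(p)=b\sum_{i=0}^3\big\{(t_i-1)(d_{\sigma(i)}-1)+(t_i-1-\log t_i)\big\}.
\]
Consequently, with $v=\rho_\sigma(p)-r$,
\begin{equation}\label{e:bias}
|Q(p;r,\tilde p)-\mu(p)|\le C|v|\,(|v|+|p-\tilde p|).
\end{equation}
For every $\sigma$, $Q(W;\rho_\sigma(p),p)$ is the function $\Qe_a$ computed at $p$.
\end{lemma}

Thus correct ratios remove the bias for every pilot. If the pilot is also correct, all 24 matchings give the same estimating function.

\section{PM-WEE Estimator}

\subsection{Construction}

For each exposure level, we start from $J\ge1$ candidates. Candidate $j$ has a matching $\sigma_j$ and a method for producing a $\mathcal B$-valued fit $\hat r_j(x)$, such as \eqref{e:fit}. Let $n=2m$, discarding one observation if necessary. The estimator is computed in five stages.

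\begin{enumerate}
\item On the first half of the sample, compute $\hat r_1,\dots,\hat r_J$ and a $\Delta$-valued pilot $\tilde p(x)$. Add a candidate $0$, with $\sigma_0$ the identity and $\hat r_0=\rho_{\sigma_0}(\tilde p)$. Using the matching $\sigma_j$, write
\[
Q^j(x,w)=Q(w;\hat r_j(x),\tilde p(x)),\qquad U^j(x,w)=U(w;\hat r_j(x)).
\]
\item For each ordered pair $j\ne k$, let $(h_{jk}(x),h'_{jk}(x))\in\mathbb R^3\times\mathbb R^3$ be the vector of least norm such that
\begin{equation}\label{e:pair}
Q^j(x,w)-Q^k(x,w)\le h_{jk}(x)^TU^j(x,w)+h'_{jk}(x)^TU^k(x,w)
\end{equation}
at the six vertices $w$ of $\Delta$.
\item Let $\mathcal H_j$ consist of $h_{jk}$ and $h'_{kj}$ for $k\ne j$, together with $x\mapsto U^j(x,\tilde p(x))$. On the second half, compute
\[
S_j=\max_{h\in\mathcal H_j}\big|\Pm\{h(X)^TU^j(X,W)\}\big|+m^{-1/4}1\{j=0\}.
\]
Let $\hat\jmath$ be the first minimizer of $S_j$, and compute $\Pm Q^{\hat\jmath}(X,W)$ on this half.
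\item Exchange the halves and average the two results. Truncate the average to $[\eps,1-\eps]$ to obtain $\hat\tau_a$.
\item Do this for $a=0$ and $a=1$, and form the odds ratio $\hat\tau$.
\end{enumerate}

Stage 2 is a quadratic program with six variables and six constraints, needed only at the observed covariate values. We show in S.3 that it always has a bounded solution. Its purpose is to express any disagreement between two candidates as lack of fit of one of them.

\subsection{Robustness and Efficiency}

The first theorem allows arbitrary fits, including nonparametric ones. Write $\delta_j=\|\hat r_j-\rho_{\sigma_j}(p)\|$ for the error of candidate $j$.

\begin{theorem}\label{t:general}
Suppose Assumptions 1--3 hold.
\begin{enumerate}
\item[(a)] For every $n\ge2$ and every pilot,
\[
E(\hat\tau_a-\tau_a)^2\le C\left\{\frac{\log(J+1)}n+\min_{1\le j\le J}E\delta_j^2\right\}.
\]
\item[(b)] Fix $P$ and $J$, and suppose $\|\tilde p-p\|=o_p(1)$. Then $\hat\tau_a$ is consistent.
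\item[(c)] In the setting of (b), call $j\ge1$ \emph{good} if $\delta_j(\delta_j+\|\tilde p-p\|)=o_p(n^{-1/2})$, and \emph{bad} if $P(\delta_j\ge c)\to1$ for some $c>0$. If each $j\ge1$ is good or bad, and at least one is good, then
\[
\hat\tau_a=\frac1n\sum_{i=1}^n\Qe_{a,i}+o_p(n^{-1/2}).
\]
\end{enumerate}
\end{theorem}

The condition on the pilot places no restriction on $P$. By Stone's theorem \cite{stone}, nearest-neighbour regression of $W$ on $X$, with $k\to\infty$ neighbours, $k/m\to0$ and ties broken suitably, is $L^2$-consistent under every law. Projection onto $\Delta$ preserves this property. We use such a pilot in our main result.

\begin{theorem}\label{t:main}
Suppose Assumptions 1--3 hold. For each exposure level, let the candidates be $J$ regular matching models fitted by \eqref{e:fit}. Then $\hat\tau$ is consistent, even if every model is wrong. If at least one model is correct for each exposure level, the following also hold.
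\begin{enumerate}
\item[(a)] $E(\hat\tau-\tau)^2\le C\log(J+1)/n$, where $C$ depends only on $\eps,\eta$ and the largest $L$ and $\nu$.
\item[(b)] $\sqrt n(\log\hat\tau-\log\tau)$ converges in distribution to $N(0,\Sigma)$, where
\[
\Sigma=\Var\left\{\frac{\Qe_1}{\tau_1(1-\tau_1)}-\frac{\Qe_0}{\tau_0(1-\tau_0)}\right\}
\]
is the nonparametric efficiency bound.
\item[(c)] Let $\hat\Sigma$ be the corresponding sample variance, with $\hat\tau_a$ in place of $\tau_a$ and the selected $Q^{\hat\jmath}$ in place of $\Qe_a$. Then $\hat\Sigma\to\Sigma$ in probability.
\end{enumerate}
\end{theorem}

The limit in (b) does not depend on which models are correct. The usual Wald interval therefore has its nominal asymptotic coverage at every law in the union, with no correction for selection.

\section{Limits of Robustness}

\subsection{Necessity of a Matching}

Could some other choice of nuisance functions give further protection? Let $T$ be any map defined on $\Delta$, with values in any set. Suppose that the features $T(p(x))$ are modelled and the rest of $p(x)$ is unrestricted. For example, $T=(\pi_0,\pi_1,e)$ represents MS + PS.

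We consider a particularly small model of this kind. Let $X=(Z_1,Z_2)$, where $Z_1$ is Bernoulli$(1/2)$ and $Z_2$ is independent and uniform on $[0,1]$. Let $\mathcal P_T$ contain the laws satisfying Assumptions 1--3 for which $T(p(z_1,z_2))$ does not depend on $z_2$. A lower bound for $\mathcal P_T$ applies to every richer model for the same features.

\begin{theorem}\label{t:nec}
Let $\mathcal R_n=\inf_{\hat\tau}\sup_{P\in\mathcal P_T}E_P|\hat\tau-\tau|$, where the infimum is over all estimators. Suppose that, for each $a$ and each level set of $T$, there is a matching whose ratios are constant on that set. Then $\mathcal R_n\le Cn^{-1/2}$. If this condition fails, then $\inf_n\mathcal R_n>0$.
\end{theorem}

There is no intermediate rate, and no regularity of $T$ is assumed. Uniformity is the relevant notion here, since Theorem \ref{t:main} shows that pointwise consistency requires no correct model at all.

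The criterion extends to an outcome with categories $0,\dots,K$. Put $\mu^{(y)}=P(Y=y\mid A=a,X)$, so that
\begin{equation}\label{e:cat}
\mu^{(0)}q_yu_ys_0=\mu^{(y)}q_0u_0s_y,\qquad y=1,\dots,K .
\end{equation}
The dichotomy of Theorem \ref{t:nec} then holds for the probability vector of $Y^a$. The condition is that, on each level set, each of these $K$ identities has a matching with constant ratios. This is also proved in S.4.

\subsection{Connection with TR Estimators}

Give each $g\in\{\pi_0,\pi_1,\lambda_0,\lambda_1,e,\mu_0,\mu_1\}$ a logistic model $\expit\{z_g(X)^T\theta_g\}$, with its own regressors $z_g$, including an intercept. For a constant $M\ge4$, assume that $|z_g|\le M$, that $\theta_g$ ranges over the ball of radius $M$, and that the eigenvalues of $E(z_gz_g^T)$ are at least $1/M$. With $z_g=X$, these forms include those of \cite{shi}.

A \emph{pattern} $\mathcal C$ is a subset of the seven functions. Let $\mathcal P(\mathcal C)$ be the laws, with a given covariate distribution, that satisfy Assumptions 1--3 and for which the models in $\mathcal C$ are correct. Call $\mathcal C$ \emph{sufficient} if one of the following holds:
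\begin{enumerate}
\item[(i)] $\mathcal C$ contains at least three of $e,\lambda_0,\lambda_1,\mu_0,\mu_1$.
\item[(ii)] For each $y$, $\mathcal C$ contains $\pi_y$ or $\lambda_y$. In addition, it contains $e$ or both of $\mu_0,\mu_1$.
\end{enumerate}

\begin{theorem}\label{t:logistic}
There is a single PM-WEE estimator, with 14 candidates for each exposure level, that satisfies conclusions (a)--(c) of Theorem \ref{t:main} on $\mathcal P(\mathcal C)$ for every sufficient $\mathcal C$. If $\mathcal C$ is not sufficient, the covariate distribution has no atoms, and $\eps\le1/24$, then no estimator of $\tau$ is uniformly consistent on $\mathcal P(\mathcal C)$. Exactly 72 of the 128 patterns are sufficient, and 44 of these satisfy the TR rule.
\end{theorem}

For example, $\{e,\lambda_1,\mu_1\}$ is sufficient, although PS is the only one of the four usual models that it contains in full. The possibility of switching between MS and Imp across outcome levels, as in (ii), can already be seen in the remainder formula of \cite[Lemma 1]{kennedy}. If the four models are judged only as wholes, Theorem \ref{t:logistic} shows that the ten patterns of \cite{shi} are exactly the attainable ones among the sixteen. PM-WEE attains them without a manual switch.

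\section{Discussion}

For a binary outcome and a MAR exposure, robustness is governed by the matchings of identity \eqref{e:id}. The TR conditions are instances of four matchings, the other matchings give further protection, and no choice of modelled features can go beyond them. The cost of not knowing which model is correct is at most a logarithmic factor in the number of candidates in our risk bound, and it does not appear in the limit distribution.

The results have limitations. Uniform positivity is stronger than the positivity condition displayed in \cite{shi}, and Theorem \ref{t:logistic} assumes bounded regressors. Our constants deteriorate as $\eps$ decreases, so we make no claim about extreme weights, and we report no finite-sample experiments. The risk bounds are uniform, whereas the normal limit and the coverage are pointwise. Finally, efficiency refers to the nonparametric bound. An estimator that trusts one particular parametric model can have smaller variance within it. Weak overlap and the mean of a continuous outcome are natural subjects for further work.

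\section*{Supplementary Material}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

\section{Properties of the Estimator for Model Parameters}

\subsection{Proof of Lemma \ref{l:res}}

Write $r^*=\rho_\sigma(p)$. If $\sigma(i)\ne0$, then $U_i(p;r)=D_{\sigma(i)}v_i$, with $D_{\sigma(i)}\in[\eta,1]$. This proves the lemma when $\sigma(0)=0$.

Otherwise $\sigma(k)=0$ for exactly one $k\in\{1,2,3\}$. Let $i,j$ be the other two indices. We have
\[
N_k+r_k^*r_0^*D_{\sigma(0)}=r_k^*\mu+r_k^*(1-\mu)=r_k^* ,
\]
and therefore
\[
U_k(p;r)=v_k+\left(\frac1{r_ir_j}-\frac1{r_i^*r_j^*}\right)D_{\sigma(0)} .
\]
The last term is at most $\eta^{-3}(|v_i|+|v_j|)$ in absolute value, so $|U|\le C|v|$. Using $\eta^{-3}|v_kv_i|\le v_k^2/4+\eta^{-6}v_i^2$, and the same bound for $j$, we obtain
\[
v^T\Omega U\ge\eta(v_i^2+v_j^2)+\frac{\eta^7}2\left\{\frac{v_k^2}2-\eta^{-6}(v_i^2+v_j^2)\right\}\ge\kappa|v|^2 .
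\]
The entries of $\Omega$ are at most one, so the Cauchy--Schwarz inequality gives $|U|\ge\kappa|v|$. \qed

\subsection{Proof of Lemma \ref{l:fit}}

Constants in this proof may depend on $L$ and $\nu$. Put $G_\theta=G(\theta,\theta^*)$ and $c=\kappa/(2L^2)$. Since $U$ is affine in $w$, conditioning on $X$ replaces $W$ by $p(X)$. Lemma \ref{l:res} and \eqref{e:reg} then give $PG_\theta\ge2c|\theta-\theta^*|^2$. Define
\[
\Gamma=\sup_{\theta\in\Theta}\big\{|(\Pm-P)G_\theta|-c|\theta-\theta^*|^2\big\},
\]
so that $\Pm G_\theta\ge c|\theta-\theta^*|^2-\Gamma$ for all $\theta$. By the definition of $\hat\theta$ and the antisymmetry of $G$,
\[
c|\hat\theta-\theta^*|^2-\Gamma\le\max_{\theta'}\Pm G(\hat\theta,\theta')\le\max_{\theta'}\Pm G(\theta^*,\theta')=\max_{\theta'}(-\Pm G_{\theta'})\le\Gamma .
\]
In view of \eqref{e:reg}, it remains to show that $E\Gamma\le C/m$.

We have $G_{\theta^*}=0$ and $|G_\theta-G_{\theta'}|\le C|\theta-\theta'|$. By Hoeffding's inequality, the increments of $(\Pm-P)G_\theta$ have sub-Gaussian norm at most $C|\theta-\theta'|/\sqrt m$. Let $\Gamma_t$ be the supremum of $|(\Pm-P)G_\theta|$ over $|\theta-\theta^*|\le t$. The chaining inequality \cite[Corollary 2.2.5]{vw} bounds the sub-Gaussian norm of $\Gamma_t$ by
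\[
Cm^{-1/2}\int_0^{2t}\sqrt{\nu\log(2+2t/s)}\,ds\le Ct/\sqrt m .
\]
In particular, $E\Gamma_t^3\le Ct^3m^{-3/2}$. Set $t_l=2^l/\sqrt m$. Since $(x-y)_+\le x^3/y^2$ for $x\ge0$ and $y>0$,
\[
E\Gamma\le E\Gamma_{t_0}+\sum_{l\ge1}E(\Gamma_{t_l}-ct_{l-1}^2)_+\le\frac Cm+C\sum_{l\ge1}\frac{m^{-3/2}}{t_l}\le\frac Cm .
\]
This proves the lemma. \qed

\section{Bias of the Weighted Estimating Function}

We prove Lemma \ref{l:bias}. Since $1/b=1/\bar N_0+1/\bar D_0$,
\[
\frac{Q(p;r,\tilde p)-\mu(p)}b=\sum_{i=0}^3\frac{N_i(p)}{\bar N_i}-\sum_{i=0}^3d_i=\sum_{i=0}^3(t_i-1)d_{\sigma(i)} .
\]
The second equality uses $N_i(p)/\bar N_i=t_id_{\sigma(i)}$ and the fact that $\sigma$ is a permutation. By \eqref{e:id} and $r_0r_1r_2r_3=1$, we have $\sum_i\log t_i=0$. Subtracting this sum gives the stated identity.

The $t_i$ lie in a fixed compact subset of $(0,\infty)$, so $0\le t_i-1-\log t_i\le C(t_i-1)^2$. Also $b\le1$, $|t_i-1|\le C|v|$ and $|d_i-1|\le C|p-\tilde p|$. This proves \eqref{e:bias}.

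Finally, let $r=\rho_\sigma(p)$ and $\tilde p=p$. Then $\bar N_i=N_i(p)$, $b=\mu(1-\mu)$ and $b/\bar N_0=\mu$. Take $a=1$, so that $s_y=q_y\pi_y$ and $u_y=q_y\pi_y\lambda_y$. The sum in \eqref{e:Q}, evaluated at $W$, is
\[
(2Y-1)\left\{\frac1{q_Y}+\frac{(1-R)A}{u_Y}-\frac{1-R}{s_Y}\right\}
=\frac{2Y-1}{q_Y\lambda_Y}\left\{\lambda_Y+\frac{(1-R)(A-\lambda_Y)}{\pi_Y}\right\}.
\]
Substituting $q_1\lambda_1=e\mu$ and $q_0\lambda_0=e(1-\mu)$ gives \eqref{e:eif}. The case $a=0$ follows by relabelling. \qed

\section{Theory of the PM-WEE Estimator}

\subsection{Existence of the Pairwise Weights}

Fix $x$. By Lemmas \ref{l:res} and \ref{l:bias}, there is a constant $C_0$ such that $|Q^j(x,p)-\mu(p)|\le C_0|U^j(x,p)|$ for every $j$ and every $p\in\Delta$. Define
\[
F(p,h,h')=Q^j(x,p)-Q^k(x,p)-h^TU^j(x,p)-h'^TU^k(x,p).
\]
For each $p\in\Delta$,
\[
\min_{|h|,|h'|\le C_0}F(p,h,h')=Q^j(x,p)-Q^k(x,p)-C_0|U^j(x,p)|-C_0|U^k(x,p)|\le0 .
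\]
The function $F$ is affine in $p$ and in $(h,h')$, and both range over compact convex sets. By the minimax theorem, a single pair with $|h|,|h'|\le C_0$ satisfies $F\le0$ on all of $\Delta$. Thus \eqref{e:pair} is feasible, and its unique solution of least norm has norm at most $\sqrt2C_0$. This solution is a semialgebraic, hence measurable, function of the coefficients. Both sides of \eqref{e:pair} are affine in $w$, so the inequality extends from the vertices to all of $\Delta$.

\subsection{Proof of Theorem \ref{t:general}}

Condition on the half used for fitting. Let $\xi$ be the maximum of $|(\Pm-P)f|$ over the functions $f=Q^j$ and $f=h^TU^j$, for $0\le j\le J$ and $h\in\mathcal H_j$. There are at most $2(J+1)^2$ such functions, all bounded by $C$. Hoeffding's inequality and a union bound give
\[
E\xi^2\le C\log(J+1)/n .
\]
By Lemmas \ref{l:res} and \ref{l:bias},
\begin{equation}\label{e:S}
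S_j\le C\delta_j+\xi+m^{-1/4}1\{j=0\},\qquad |PQ^j-\tau_a|\le C\delta_j .
\end{equation}
Evaluate \eqref{e:pair} at $w=p(x)$ and integrate. Since $h_{jk}\in\mathcal H_j$ and $h'_{jk}\in\mathcal H_k$, applying this to both orderings of the pair gives
\[
|PQ^j-PQ^k|\le S_j+S_k+2\xi .
\]
Take $k=\hat\jmath$ and use $S_{\hat\jmath}\le S_j$. For every $j$,
\begin{equation}\label{e:oracle}
|\Pm Q^{\hat\jmath}-\tau_a|\le3\xi+2S_j+C\delta_j\le5\xi+C\delta_j+2m^{-1/4}1\{j=0\}.
\end{equation}
Square this bound and take expectations. The same bound holds for the other half, and hence for the average. Truncation cannot increase the error. This proves (a).

For (b), use \eqref{e:oracle} with $j=0$. The map $\rho_{\sigma_0}$ is Lipschitz on $\Delta$, so $\delta_0\le C\|\tilde p-p\|=o_p(1)$.

For (c), a good candidate has $\delta_j=o_p(n^{-1/4})$, and so $S_j=o_p(n^{-1/4})$ by \eqref{e:S}. In contrast, $S_0\ge m^{-1/4}$. For a bad candidate, the last member of $\mathcal H_j$ and Lemma \ref{l:res} give
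\[
S_j\ge P\{U^j(X,\tilde p(X))^TU^j(X,p(X))\}-\xi\ge\kappa^2\delta_j^2-C\|\tilde p-p\|-\xi ,
\]
which stays away from zero with probability tending to one. Therefore $\hat\jmath$ is good with probability tending to one.

For each good $j$, write
\[
\Pm Q^j-\Pm\Qe_a=(\Pm-P)(Q^j-\Qe_a)+(PQ^j-\tau_a).
\]
The function $Q$ is Lipschitz in $(r,\tilde p)$ on $\mathcal B\times\Delta$. The last assertion of Lemma \ref{l:bias} therefore gives
\begin{equation}\label{e:L2}
\|Q^j-\Qe_a\|\le C(\delta_j+\|\tilde p-p\|)=o_p(1).
\end{equation}
By the conditional Chebyshev inequality, the first term is $o_p(n^{-1/2})$. By \eqref{e:bias} and the Cauchy--Schwarz inequality, the second is at most $C\delta_j(\delta_j+\|\tilde p-p\|)=o_p(n^{-1/2})$ in absolute value. There are finitely many good candidates, so the same expansion holds for $\hat\jmath$. Now average the two halves. The truncation is inactive with probability tending to one, because $\eps<\tau_a<1-\eps$. \qed

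\subsection{Proof of Theorem \ref{t:main}}

Consistency follows from Theorem \ref{t:general}(b). Part (a) follows from Theorem \ref{t:general}(a) and Lemma \ref{l:fit}, since the odds ratio is Lipschitz on $[\eps,1-\eps]^2$.

A correct model has $\delta_j=O_p(n^{-1/2})$, so it is good. For an incorrect model, the continuous function $\theta\mapsto\|r(\cdot;\theta)-\rho_\sigma(p)\|$ is positive on a compact set, so the model is bad. Theorem \ref{t:general}(c) thus applies to both exposure levels. The central limit theorem and the delta method give the limit in (b). The variance is the efficiency bound by the result of \cite{kennedy} quoted after \eqref{e:eif} and the chain rule.

For (c), with probability tending to one, $\Pm(Q^{\hat\jmath}-\Qe_a)^2$ is at most the sum of $\Pm(Q^j-\Qe_a)^2$ over the good $j$. This sum is $o_p(1)$ by \eqref{e:L2} and Markov's inequality. All functions involved are bounded and $\hat\tau_a$ is consistent, so $\hat\Sigma\to\Sigma$ in probability. \qed

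\section{Necessity of a Matching}

\subsection{Factorization}

\begin{lemma}\label{l:factor}
Let $\mathcal L\subset\Delta$ be nonempty. Suppose that $\mu(\sum_l\omega_lp_l)=\sum_l\omega_l\mu(p_l)$ for every finite convex combination of points $p_l\in\mathcal L$. Then $\rho_\sigma$ is constant on $\mathcal L$ for some $\sigma$.
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the convex hull of $\mathcal L$ and $H$ its affine hull. By hypothesis, $\mu$ preserves convex combinations on $\mathcal K$. It is therefore the restriction of an affine function $\ell$ on $H$. By \eqref{e:id},
\[
(1-\ell)N_1N_2N_3=\ell D_1D_2D_3
\]
on $\mathcal K$. Since $\mathcal K$ has nonempty interior in $H$, this is an identity of polynomials on $H$.

Each of the eight factors has degree at most one and is positive on $\mathcal K$. Hence it is either a nonzero constant or an irreducible polynomial. By unique factorization, the nonconstant factors on the two sides can be paired so that paired factors are proportional. The same number of constant factors remains on each side, and we pair these arbitrarily. This pairing is the required $\sigma$.
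\end{proof}

\subsection{Mixing}

The next lemma is a version of the argument in \cite{ritov}. Fix a covariate law and a set $B$ of probability $\beta>0$ on which that law has no atoms. Take $p^0\in\Delta$ and a finite convex combination $\bar p=\sum_l\omega_lp_l$ of points of $\Delta$. Consider laws with $p(x)=p^0$ outside $B$. Let $\bar P$ be the one with $p(x)=\bar p$ on $B$, and let $\mathcal Q$ contain those with $p(x)\in\{p_l\}$ on $B$. Let $\tau^\circ$ be the odds ratio formed from the risks
\[
(1-\beta)\mu_a(p^0)+\beta\sum_l\omega_l\mu_a(p_l),\qquad a=0,1 .
\]

\begin{lemma}\label{l:mix}
For every $n$ and every estimator,
$\sup_{P\in\mathcal Q\cup\{\bar P\}}E_P|\hat\tau-\tau(P)|\ge|\tau^\circ-\tau(\bar P)|/2$.
\end{lemma}

\begin{proof}
The target is bounded, so we may truncate $\hat\tau$ and assume that it is bounded too. Partition $B$ into $k$ sets of equal probability. Independently on each set, let $p(x)$ equal $p_l$ with probability $\omega_l$. This defines a prior on $\mathcal Q$, under which $\tau(P)\to\tau^\circ$ in mean as $k\to\infty$.

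Given covariates of which no two fall in the same set, the $W_i$ have the same joint law under the prior mixture as under $\bar P$. The total variation distance between the two laws of the sample is therefore at most $n^2/k$. Letting $k\to\infty$ with $n$ fixed, we find that the supremum is at least $E_{\bar P}|\hat\tau-\tau^\circ|$. It is also at least $E_{\bar P}|\hat\tau-\tau(\bar P)|$. Average these bounds and apply the triangle inequality.
\end{proof}

Because the target is bounded, a positive bound in Lemma \ref{l:mix} also excludes uniform consistency in probability.

\subsection{Proof of Theorem \ref{t:nec}}

Suppose that the matching condition holds, and fix $P\in\mathcal P_T$, $a$ and $z\in\{0,1\}$. On $\{Z_1=z\}$, we have $N_i=r_iD_{\sigma(i)}$ for $i=0,\dots,3$, with a fixed $\sigma$ and constants $r_i$ whose product is one. These equations are affine in the pair $(p,\mu)$. They therefore also hold at
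\[
\bar p_z=E(W\mid Z_1=z),\qquad \bar\mu_z=E\{\mu_a(p(X))\mid Z_1=z\}.
\]
Multiplying the four equations gives \eqref{e:id} at $(\bar p_z,\bar\mu_z)$, so $\bar\mu_z=\mu_a(\bar p_z)$. Hence $\tau_a=\{\mu_a(\bar p_0)+\mu_a(\bar p_1)\}/2$. Estimate $\bar p_z$ by the projection onto $\Delta$ of $2n^{-1}\sum_i1\{Z_{1i}=z\}W_i$. Since $\tau$ is a Lipschitz function of $(\bar p_0,\bar p_1)$, the plug-in estimator has risk at most $Cn^{-1/2}$.

Now suppose that the condition fails. By Lemma \ref{l:factor}, there is a convex combination $\bar p=\sum_l\omega_lp_l$ of points in one level set such that $\alpha_a=\sum_l\omega_l\mu_a(p_l)$ differs from $\alpha_a'=\mu_a(\bar p)$ for some $a$. Apply Lemma \ref{l:mix} with $B=\{Z_1=1\}$. For every $p^0$, both $\bar P$ and the laws in $\mathcal Q$ belong to $\mathcal P_T$. It remains to choose $p^0$ with $\tau^\circ\ne\tau(\bar P)$.

We have
\[
\log\tau^\circ-\log\tau(\bar P)=F_1(\mu_1(p^0))-F_0(\mu_0(p^0)),\qquad
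F_a(t)=\logit\frac{t+\alpha_a}2-\logit\frac{t+\alpha'_a}2 .
\]
Since $\eps<1/6$, the pair $(\mu_0(p^0),\mu_1(p^0))$ can take any value in an open square around $(1/2,1/2)$. If the difference vanished throughout this square, both $F_0$ and $F_1$ would be constant on an interval. But $F_a'(t)=0$ is equivalent to
\[
(\alpha_a-\alpha_a')\{1-t-(\alpha_a+\alpha_a')/2\}=0 .
\]
This can hold on an interval only if $\alpha_a=\alpha_a'$. We would then have equality for both $a$, a contradiction. \qed

\medskip
For a categorical outcome, define $\Delta$ on the $3(K+1)$ cells, with $\eps<1/(3K+3)$. If each identity in \eqref{e:cat} has a matching with constant ratios, averaging and multiplying as above gives $\bar\mu_z^{(y)}/\bar\mu_z^{(0)}=\mu^{(y)}(\bar p_z)/\mu^{(0)}(\bar p_z)$ for every $y$. Both vectors sum to one, so they agree, and the plug-in estimator again has risk $O(n^{-1/2})$. Conversely, if every $\mu^{(y)}$ preserves convex combinations from a level set, the proof of Lemma \ref{l:factor} applies to each identity in \eqref{e:cat}. Failure of the condition thus gives a convex combination that some $\mu^{(y)}$ does not preserve. The proof of Lemma \ref{l:mix}, with target $P(Y^a=y)$ and any $p^0$, then gives a positive lower bound that does not depend on $n$.

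\section{Classification of the Logistic Models}

We prove Theorem \ref{t:logistic}.

\subsection{Sufficient Patterns}

For exposure level $a$, take the ten triples from $\{e,\lambda_0,\lambda_1,\mu_0,\mu_1\}$ and the four triples
\[
(\pi_0,\pi_1,e),\quad(\pi_0,\pi_1,\mu_a),\quad(\pi_1,\lambda_0,e),\quad(\pi_0,\lambda_1,e).
\]
Every sufficient pattern contains one of these 14 triples for each $a$.

The logistic working values lie in a compact interval $I\subset(0,1)$. By the assumptions on $z_g$, each triple of logistic models satisfies the inequalities in \eqref{e:reg}. It is therefore enough to find, for each triple, a bi-Lipschitz map from $I^3$ into $(0,\infty)^3$ that sends the true values of the triple to $\rho_\sigma(p)$ for some $\sigma$. The composition is then a regular matching model for small enough $\eta$. It is correct whenever the three logistic models are, and Theorem \ref{t:main} applies.

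For the four displayed triples and for $(e,\lambda_0,\lambda_1)$, use rows 1, 3, 5, 6 and 2 of Table \ref{tab:match}, respectively. These maps are smooth with smooth inverses, so they are bi-Lipschitz on $I^3$.

For the other nine triples, use row 4. Its ratios are smooth coordinates on the open simplex of tables $f=(f_{11},f_{10},f_{01},f_{00})$. The same is true of $(e,\mu_0,\mu_1)$. It is also true of any three of $\lambda_0,\lambda_1,\mu_0,\mu_1$, because their logits are an invertible linear function of the three values $\log(f_{ay}/f_{00})$, $(a,y)\ne(0,0)$. This deals with five triples.

The remaining four are relabellings of $(e,\mu_1,\lambda_1)$. For this triple, put
\[
v=\big(e\mu_1,\ e(1-\mu_1),\ e\mu_1(1-\lambda_1)/\lambda_1\big),
\]
which equals $(f_{11},f_{10},f_{01})$ at the truth. This map has the smooth inverse $e=v_1+v_2$, $\mu_1=v_1/(v_1+v_2)$, $\lambda_1=v_1/(v_1+v_3)$. Working values may have $|v|_1=v_1+v_2+v_3\ge1$, so we use the table proportional to $(v,\max\{1-|v|_1,\eps\})$. This is the true table at the truth, since $f_{00}\ge\eps$. Its first three entries divided by the fourth are
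\[
\zeta=\frac{v}{\max\{1-|v|_1,\eps\}},\qquad\text{with inverse}\qquad v=\zeta\max\left\{\frac1{1+|\zeta|_1},\eps\right\}.
\]
Both maps are locally Lipschitz, and hence Lipschitz on compact sets. Since $\zeta$ is also a smooth coordinate system for tables, the required map is bi-Lipschitz.

\subsection{Other Patterns}

Let $\mathcal C$ not be sufficient. It then contains at most two of $e,\lambda_0,\lambda_1,\mu_0,\mu_1$. If it contains $e$, it omits both $\pi_y$ and $\lambda_y$ for some $y$. If it contains $\mu_0$ and $\mu_1$, it omits some $\pi_y$. Relabelling $A$ or $Y$ only inverts $\tau$. After such relabelling, $\mathcal C$ is contained in one of the five sets in Table \ref{tab:lower}.

\begin{table}[ht]
\centering
\caption{Pairs of conditional laws that agree on the listed functions. Tables are ordered as $(f_{11},f_{10},f_{01},f_{00})$. In every row, $\pi_0=\pi_1=\pi_1'=1/2$.}
\label{tab:lower}
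\begin{tabular}{lccccc}
\toprule
Common functions & $f$ & $f'$ & $\pi_0'$ & $\tau^\circ$ & $\tau(\bar P)$\\
\midrule
$\pi_0,\pi_1,\lambda_0,\lambda_1$ & $(2,1,1,2)/6$ & $(4,1,2,2)/9$ & $1/2$ & $77/20$ & $4$\\
$\pi_0,\pi_1,\lambda_1,\mu_1$ & $(1,1,1,1)/4$ & $(1,1,1,3)/6$ & $1/2$ & $5/3$ & $9/5$\\
$\pi_1,e,\lambda_1$ & $(2,2,1,3)/8$ & $(2,1,1,2)/6$ & $1/4$ & $17/5$ & $13/4$\\
$\pi_1,e,\mu_1$ & $(1,1,1,1)/4$ & $(2,2,1,3)/8$ & $1/4$ & $5/3$ & $14/9$\\
$\pi_1,\mu_0,\mu_1$ & $(1,1,1,1)/4$ & $(2,2,1,1)/6$ & $1/4$ & $1$ & $28/25$\\
\bottomrule
\end{tabular}
\end{table}

Each row defines two vectors $p,p'$, whose cells $u_{ay}=f_{ay}\pi_y$ and $q_y(1-\pi_y)$ are all at least $1/24$. Apply Lemma \ref{l:mix} with $B$ the whole covariate space and weights $(1/2,1/2)$. The value $\tau^\circ$ is the odds ratio of the averaged risks. Under $\bar P$, the target is $\bar u_{11}\bar u_{00}/(\bar u_{10}\bar u_{01})$, where $\bar u=(u+u')/2$. These formulas give the last two columns, which differ in every row.

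Under $\bar P$ and under every law in $\mathcal Q$, the listed functions are constant in $x$, with logits at most $\log23<M$ in absolute value. All these laws therefore belong to $\mathcal P(\mathcal C)$, and uniform consistency is impossible. Only intercepts are used, so the conclusion also holds for the additive logistic models of \cite{shi}.

\subsection{Counting}

Condition (i) holds for $16\cdot4=64$ patterns. Eight further patterns satisfy (ii):
\begin{itemize}
\item $\{\pi_0,\pi_1,e\}$ and $\{\pi_0,\pi_1,\mu_0,\mu_1\}$;
\item the two patterns $\{\pi_0,\pi_1,e,\mu_a\}$;
\item the four patterns consisting of $e,\lambda_y,\pi_{1-y}$, with or without $\pi_y$.
\end{itemize}
The total is 72.

For the TR rule, MS or Imp is correct in full for 7 of the 16 subsets of $\{\pi_0,\pi_1,\lambda_0,\lambda_1\}$. Each of these can be combined with the 5 subsets of $\{e,\mu_0,\mu_1\}$ that contain PS or OR. Each of the other 9 requires both PS and OR. This gives $7\cdot5+9=44$ patterns, and each satisfies (i) or (ii). \qed

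\end{document}
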